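\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks
\title{\Large Asymptotically exact safety margins for output-feedback control of box-constrained, fully actuated second-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A controller that must respect position and velocity limits, using only noisy position measurements, cannot brake at full strength until it has learned the velocity. The initial position therefore needs a margin from the constraints. In this paper, the least such margin over all causal controllers is determined for nonlinear second-order systems with box constraints, unconstrained inputs, and a square, invertible control effectiveness that depends only on position. The noise has a small known amplitude $\delta$. The initial state lies in a known box whose position intervals have length at least $2\delta$ and whose velocities clear their limits by a constant multiple of $\delta$. The least margin is shown to be $2\delta\,\Omega(r)+O(\delta^2)$, where $r$ is the ratio of the initial velocity uncertainty to the permitted speed of retreat. The function $\Omega$ is the same for all such systems. It equals $\ln r$ for $1\le r\le e$. For $r>e$ it is strictly larger and is given by a delay differential equation. The controller that attains the margin needs only a bound on the drift.
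\end{abstract}

\section{Introduction}
Mechanical systems often have to respect limits on both position and velocity while measuring only position. The two kinds of limit compete. To avoid a position limit the controller should brake hard, but if the unknown velocity already points away from that limit, then hard braking violates the opposite velocity limit. This paper quantifies the conflict.

The setting is taken from Mahmud, Abudia, Nivison, Bell, and Kamalapurkar \cite{Mahmud}. There, a barrier transformation (BT) \cite{Graichen} maps an open box of positions and velocities onto the whole space, and a state estimator is combined with model-based reinforcement learning in the new coordinates. The control objective in \cite{Mahmud} is posed for a feasible initial condition, while the guarantee is local and assumes exact position measurements. It is natural to ask how much of the box \emph{every} output-feedback controller must give up when the sensor has finite accuracy.

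Several methods give sufficient margins. In \cite{Lesser}, a high-gain observer recovers safety on a tightened constraint set under exact output measurements. In \cite{Dean,Agrawal}, control barrier functions are made robust to a given bound on the estimation error. This approach has been extended to adaptive optimal control \cite{Ogri}, bounded inputs \cite{Wijk}, and recursive feasibility \cite{Nanayakkara}. These results certify particular architectures and do not determine the least margin over all controllers. Exact but implicit descriptions of what is achievable are available in discrete time through information sets \cite{Bertsekas,Artstein}, and the resulting games are intractable in general \cite{Yang}.

Sharp constants are known for the related problem of differentiating a signal in bounded noise \cite{Haimovich,Seeber,Seeber26}. Two ideas from that literature are used here: set-membership bounds on a derivative, and lower bounds obtained from indistinguishable signals. The constants in those papers concern the worst error at a single time. The distance traveled while braking depends instead on the \emph{integral} of the error, and one noise signal cannot be worst at all times. Indeed, integrating the worst pointwise error can overestimate the margin by a factor of two.

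In this paper, the integrated problem is solved exactly (Lemmas \ref{lem:upper} and \ref{lem:lower}). For small noise, unconstrained inputs, and an invertible position-dependent control effectiveness, the solution gives a necessary margin (Theorem \ref{thm:nec}) and a sufficient margin (Theorem \ref{thm:suf}) for boxes of initial states. The two agree up to $O(\delta^2)$. To the best of the author's knowledge, neither the constant nor its change of regime at $r=e$ has appeared before.

The next section makes the question precise.

\section{Problem Formulation}
Consider the system
\begin{equation}\label{eq:sys}
\dot p=v,\qquad \dot v=f(x)+g(p)u,\qquad y=p+\eta,
\end{equation}
with state $x=[p;v]\in\mathbb R^{2n}$ and input $u\in\mathbb R^n$. The noise $\eta$ is any Borel function with $\|\eta(t)\|\le\delta$ for all $t\ge0$, where $\delta>0$ is known and $\|\cdot\|$ is the maximum norm. The safe set is $\mathcal S\coloneqq\mathcal P\times\mathcal V$, where
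\[
\mathcal P\coloneqq\prod_{j=1}^n(-a_j^-,a_j^+),\qquad \mathcal V\coloneqq\prod_{j=1}^n(-b_j^-,b_j^+),\qquad a_j^\pm,b_j^\pm>0.
\]
The following assumption holds throughout. It is met by both examples in \cite{Mahmud}, although the general model there allows a nonsquare $g$ that depends on the whole state.
\begin{assum}\label{ass}
The functions $f$ and $g$ are locally Lipschitz, and $g(p)\in\mathbb R^{n\times n}$ is invertible for all $p\in\overline{\mathcal P}$.
\end{assum}
The initial state is known to lie in a box $X_0\coloneqq\prod_j[\underline p_j,\overline p_j]\times\prod_j[\underline v_j,\overline v_j]\subset\mathcal S$. Its position margins and uncertainty ratios are
\[
m_j^+\coloneqq a_j^+-\overline p_j,\qquad m_j^-\coloneqq\underline p_j+a_j^-,\qquad r_j^\pm\coloneqq\frac{d_j}{b_j^\mp},\quad\text{where } d_j\coloneqq\overline v_j-\underline v_j.
\]
\begin{defn}
A \emph{controller} is a map $\mathcal K$ from locally bounded Borel signals $y$ to locally integrable signals $u$ such that, for each $t$, $y|_{[0,t]}$ determines $u|_{[0,t]}$. A \emph{closed-loop solution} on an interval starting at $0$ is a triple $(x,y,u)$ that satisfies \eqref{eq:sys} there, with $x(0)\in X_0$, $\|y-p\|\le\delta$, and $u=\mathcal Ky$. The controller is \emph{safe} if every initial state in $X_0$ and every noise admit a closed-loop solution on $[0,\infty)$, and every closed-loop solution on every interval stays in $\mathcal S$.
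\end{defn}
No restriction is placed on memory, continuity, or input size. The objective is to find the least margins $m_j^\pm$ for which a safe controller exists, and to attain them while regulating the state to a small neighborhood of the origin.

Section \ref{sec:margin} defines the function $\Omega$. Section \ref{sec:error} shows that it is the sharp bound on an accumulated estimation error. Section \ref{sec:design} gives the controller, Section \ref{sec:analysis} proves the two theorems, and Section \ref{sec:ex} evaluates the margins for the systems in \cite{Mahmud}.

\section{The Margin Function}\label{sec:margin}
For $\kappa\ge1$, let $N_\kappa(\theta)=0$ for $\theta<0$, and let
\begin{equation}\label{eq:N}
N_\kappa(\theta)=1+\int_{\theta-\kappa}^{\theta}N_\kappa(s)\,\mathrm ds,\qquad\theta\ge0.
\end{equation}
The right derivative of $N_\kappa$ on $[0,\infty)$ is $D_\kappa(\theta)\coloneqq N_\kappa(\theta)-N_\kappa(\theta-\kappa)$, and termwise differentiation verifies that
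\begin{equation}\label{eq:series}
N_\kappa(\theta)=\sum_{0\le k\le\theta/\kappa}\frac{(-1)^k}{k!}(\theta-k\kappa)^ke^{\theta-k\kappa}.
\end{equation}
The same sum, with $\kappa<1$, occurs in Erlang's waiting-time formula for queues with constant service time \cite{Erlang}. The function $N_\kappa$ increases from $1$ to $\infty$ on $[0,\infty)$ by Lemma \ref{lem:omega} below. Let $\Theta_\kappa:[1,\infty)\to[0,\infty)$ be its inverse.
\begin{defn}
The \emph{margin function} is given by $\Omega(r)\coloneqq0$ for $0\le r\le1$ and
\begin{equation}\label{eq:Omega}
\Omega(r)\coloneqq\min_{\kappa\ge1}\big(\Theta_\kappa(r)+\kappa-1\big),\qquad r>1.
\end{equation}
\end{defn}
\begin{lem}\label{lem:omega}
The following statements hold.
\begin{enumerate}
\item $D_\kappa\ge1$ on $[0,\infty)$, the minimum in \eqref{eq:Omega} is attained, and $\Omega$ is nondecreasing and $1$-Lipschitz.
\item $\Omega(r)=\ln r$ for $1\le r\le e$, and $\Omega(r)>\ln r$ for $r>e$.
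\item $\Omega(r)=\ln r+\ln\ln r+o(1)$ as $r\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:omega}.
\end{proof}
Beyond $r=e$, the next two branches of $\Omega$ are
\begin{equation}\label{eq:branches}
\begin{aligned}
\Omega\big((e-\xi)e^\xi\big)&=1+\xi, && 0\le\xi\le e/2-1,\\
\Omega\big((2+\xi)e^\xi\big)&=\xi-1+2\ln(2+2\xi), && e/2-1\le\xi\le\ln(2+2\xi).
\end{aligned}
\end{equation}
They are derived at the end of Appendix \ref{app:lower} and cover $r$ up to about $19.7$.

\section{Error Bounds for Velocity Estimation}\label{sec:error}
To motivate the two lemmas of this section, consider a scalar double integrator near its upper position limit, in units where $2\delta=1$ and $b^-=1$. Once the known effect of the input is subtracted, the measurement is the line $p(0)+v(0)s$ plus noise. Adding $\delta$ gives an upper bound on this line, with a slack $U(s)\in[0,1]$. Two measurements at times $s<t$ then certify a lower bound on $v(0)$ that falls short by $(1+U(s)-U(t))/(t-s)$.

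If the best certified lower bound falls short by $w(t)$, then the velocity can safely be reduced only to $w(t)-1$. The distance traveled is therefore $\int(w-1)$. At $s=0$ the upper bound can be capped at $\overline p$, so that $p(0)\le\overline p-U(0)$. The quantity to be bounded is thus $\int(w-1)-U(0)$.

\begin{lem}\label{lem:upper}
Let $r\ge0$ and $T>0$. If $U:[0,T]\to[0,1]$ and $w:[0,T]\to[0,r]$ are Borel functions such that
\begin{equation}\label{eq:pair}
(t-s)\,w(t)\le1+U(s)-U(t),\qquad0\le s<t\le T,
\end{equation}
then $\int_0^T(w(t)-1)\,\mathrm dt\le U(0)+\Omega(r)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}
For comparison, integrating the pointwise consequence $w(t)\le\min\{r,2/t\}$ of \eqref{eq:pair} gives $2\ln r$, which is twice $\Omega(r)$ when $1<r\le e$. The next lemma shows that Lemma \ref{lem:upper} is sharp. It provides a single noise signal which, at each time $t$, hides an alternative trajectory that is slower by $w(t)$.

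\begin{lem}\label{lem:lower}
For every $r>1$ there exist $T\in(0,r]$ and continuous functions $U:[0,T]\to[0,1]$ and $w:[0,T]\to[1,r]$ such that
\begin{equation}\label{eq:value}
\int_0^T(w(t)-1)\,\mathrm dt=U(0)+\Omega(r),
\end{equation}
and such that, for each $t\in[0,T]$, some affine function $q_t$ with slope $-w(t)$ satisfies
\begin{equation}\label{eq:tube}
U(s)-1\le q_t(s)\le U(s),\qquad0\le s\le t.
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}
The next section turns the certified lower bound into a controller for \eqref{eq:sys}.

\section{Estimator and Controller Design}\label{sec:design}
The controller first brakes away from one face in each coordinate and then regulates. For each $j$ with $y_j(0)<0$, it reverses the sign of the $j$th coordinate. This preserves the form of \eqref{eq:sys} and exchanges the superscripts $\pm$ for that coordinate. It can therefore be assumed that $y_j(0)\ge0$ for all $j$.

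In both phases the input is
\begin{equation}\label{eq:u}
u=g(\pi(y))^{-1}\nu,
\end{equation}
where $\pi$ is the componentwise projection onto $\overline{\mathcal P}$ and $\nu$ is designed below. Let $\overline f$ bound $\|f\|$ on $\overline{\mathcal S}$, and let $c_g$ satisfy $\|g(p)g(q)^{-1}-I\|\le c_g\|p-q\|$ on $\overline{\mathcal P}$. Then
\begin{equation}\label{eq:mismatch}
\|\dot v-\nu\|\le\overline f+c_g\delta\|\nu\|\qquad\text{whenever }x\in\overline{\mathcal S}.
\end{equation}

\subsection{Design constants}
Let $a_*\coloneqq\min a_j^\pm$, $a^*\coloneqq\max a_j^\pm$, $b_*\coloneqq\min b_j^\pm$, and $\overline b\coloneqq\max_j(b_j^-+b_j^+)$. Set $\lambda\coloneqq b_*/(2a^*)$ and $\rho\coloneqq\lambda a_*/8$, so that $\rho\le b_*/16$. Choose $L>2$ such that
\begin{equation}\label{eq:L}
\frac{16}{L-2}+\overline b\,e^{-L/2}\le\frac\rho2,
\end{equation}
and set $C_1\coloneqq L\overline f+c_gn\overline b+1$ and $K\coloneqq2LC_1$. None of these constants depends on $\delta$ or $X_0$. Finally, select a time constant $h\in(0,\delta]$ and let
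\[
t_1\coloneqq L\delta,\qquad\hat\delta\coloneqq\delta+K\delta^2,\qquad\beta_j\coloneqq b_j^--K\delta,\qquad\mu\coloneqq\sqrt\delta.
\]

\subsection{Braking phase}
On $[0,t_1]$, let $W$ denote the commanded change of velocity and let $z(t)\coloneqq y(t)-\int_0^tW$. Define $\overline z_j(0)\coloneqq\min\{z_j(0)+\hat\delta,\overline p_j\}$, and $\overline z_j(s)\coloneqq z_j(s)+\hat\delta$ for $s>0$. The lower estimate of the initial velocity is
\begin{equation}\label{eq:est}
\hat v_j(t)\coloneqq\operatorname{sat}_j\left(\sup_{0\le s<s'\le t-h}\frac{\overline z_j(s')-2\hat\delta-\overline z_j(s)}{s'-s}\right),
\end{equation}
where $\operatorname{sat}_j$ projects $[-\infty,\infty]$ onto $[\underline v_j,\overline v_j]$ and $\sup\emptyset=-\infty$. The braking law is
\begin{equation}\label{eq:brake}
R\coloneqq-\beta-\hat v,\qquad h\dot W=R-W,\qquad W(0)=0,\qquad\nu=\dot W.
\end{equation}
Each $\hat v_j$ is nondecreasing and uses only data that are at least $h$ old. Hence \eqref{eq:est} and \eqref{eq:brake} can be solved uniquely on successive intervals of length $h$.

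\subsection{Regulation phase}
For $t>t_1$, a reduced-order high-gain observer of the standard kind \cite{Khalil} is used:
\begin{equation}\label{eq:reg}
\check v=\chi+\frac y\mu,\qquad\nu=-\frac{\check v+\lambda y}\mu,\qquad\dot\chi=\nu-\frac{\check v}\mu,\qquad\chi(t_1)=-b^--\frac{y(t_1)}\mu.
\end{equation}

\section{Safety and Stability Analysis}\label{sec:analysis}
A controller might try to learn the velocity faster by exciting the nonlinearities with very large inputs. The following lemma shows that the velocity limits prevent this, since its constant does not depend on the input.
\begin{lem}\label{lem:super}
There is a constant $C_0$, depending only on $f$, $g$, and $\mathcal S$, such that any two trajectories $x$ and $x^*$ of \eqref{eq:sys} that have the same locally integrable input and stay in $\overline{\mathcal S}$ on $[0,t]$ satisfy
\[
\|(v^*-v)(t)-(v^*-v)(0)\|\le C_0\big(t+\|p^*(0)-p(0)\|\big).
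\]
\end{lem}
\begin{proof}
See Appendix \ref{app:super}.
\end{proof}

\begin{thm}\label{thm:nec}
Under Assumption \ref{ass}, there exist $C,\delta_0>0$, depending only on $f$, $g$, and $\mathcal S$, with the following property. If $\delta\le\delta_0$ and a safe controller exists for $X_0$, then for each $j$ with $\overline p_j-\underline p_j\ge2\delta$,
\[
m_j^\pm\ge2\delta\,\Omega(r_j^\pm)-C\delta^2.
\]
\end{thm}
\begin{proof}
By symmetry it suffices to treat $m_j^+$. Write $b=b_j^-$ and $r=r_j^+$, and assume $r>1$, since otherwise there is nothing to prove. Take $T$, $U$, $w$, and $q_t$ from Lemma \ref{lem:lower}, and note that $T\le r\le\overline b/b_*$. Set
\[
T_0\coloneqq2\overline b/b_*^2,\qquad C_2\coloneqq C_0(T_0+2),\qquad C_3\coloneqq C_2T_0,\qquad\ell\coloneqq2\delta-2C_3\delta^2,
\]
with $\delta_0$ so small that $\ell>0$. Then $T\ell/b\le T_0\delta$.

Let $\mathbf e_j$ be the $j$th unit vector. Choose $x(0)\in X_0$ with $p_j(0)=\overline p_j-\ell U(0)$ and $v_j(0)=\overline v_j$, and choose the noise
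\[
\eta(s)=\ell\big(U(bs/\ell)-\tfrac12\big)\mathbf e_j\quad\text{for }s\le T\ell/b,\qquad\eta(s)=0\quad\text{afterwards}.
\]
Let $(x,y,u)$ be a corresponding closed-loop solution on $[0,\infty)$.

Fix $t\in[0,T]$, and let $x^*$ be the trajectory driven by the same signal $u$ from
\[
p^*(0)=p(0)+\ell q_t(0)\mathbf e_j,\qquad v^*(0)=v(0)-b\,w(t)\mathbf e_j.
\]
By \eqref{eq:tube}, $p_j^*(0)\in[\overline p_j-\ell,\overline p_j]$ and $|q_t(0)|\le1$. Since also $0\le b\,w(t)\le d_j$, the state $x^*(0)$ lies in $X_0$.

Let $s^*$ be the smaller of $t\ell/b$ and the first time at which $x^*$ reaches $\partial\mathcal S$. For $s\le s^*$, Lemma \ref{lem:super} and one integration give
\begin{equation}\label{eq:close}
\|v^*(s)-v(s)+b\,w(t)\mathbf e_j\|\le C_2\delta,\qquad\|p^*(s)-p(s)-\ell q_t(bs/\ell)\mathbf e_j\|\le C_3\delta^2.
\end{equation}
Using \eqref{eq:tube} again,
\[
\|y(s)-p^*(s)\|\le\ell\,\big|U(bs/\ell)-\tfrac12-q_t(bs/\ell)\big|+C_3\delta^2\le\tfrac\ell2+C_3\delta^2=\delta.
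\]
Thus $(x^*,y,u)$ is also a closed-loop solution on $[0,s^*]$. Safety gives $x^*(s^*)\in\mathcal S$, so $s^*=t\ell/b$ and $v_j^*(s^*)>-b$. By \eqref{eq:close},
\[
v_j(t\ell/b)>b\,(w(t)-1)-C_2\delta.
\]
The trajectory $x$ does not depend on $t$, so this inequality can be integrated over $t\in[0,T]$. By \eqref{eq:value},
\[
a_j^+>p_j(T\ell/b)\ge\overline p_j-\ell U(0)+\ell\int_0^T(w-1)\,\mathrm dt-C_3\delta^2=\overline p_j+\ell\,\Omega(r)-C_3\delta^2.
\]
The claim follows with $C=C_3\big(1+2\Omega(\overline b/b_*)\big)$.
\end{proof}

\begin{thm}\label{thm:suf}
Under Assumption \ref{ass}, there exist $C,\delta_0>0$, depending only on $\overline f$, $g$, and $\mathcal S$, with the following property. If $0<h\le\delta\le\delta_0$ and, for all $j$,
\begin{gather}
m_j^\pm\ge2\delta\,\Omega(r_j^\pm)+C(\delta^2+h),\label{eq:mcond}\\
-b_j^-+C\delta\le\underline v_j,\qquad\overline v_j\le b_j^+-C\delta,\label{eq:vcond}
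\end{gather}
then the controller \eqref{eq:u}, \eqref{eq:est}--\eqref{eq:reg} is safe. Moreover, $\|u\|\le C/h$ and $\limsup_{t\to\infty}\|x(t)\|\le C\sqrt\delta$.
\end{thm}
\begin{proof}
Take $C\ge K$, and take $\delta_0$ so small that $\hat\delta\le2\delta$ and $\beta_j\ge b_*/2$. The constants implied by $O(\cdot)$ depend only on $\overline f$, $g$, and $\mathcal S$. The closed loop is a locally Lipschitz Carath\'eodory equation on each step of length $h$ and after $t_1$. It therefore has a unique solution, which continues while it remains bounded. Write $p^0=p(0)$ and $v^0=v(0)$. Let $t^*$ be the smaller of $t_1$ and the first time at which $x$ reaches $\partial\mathcal S$.

\emph{Step 1: validity of the estimate.} By \eqref{eq:vcond}, each $R_j$ is nonincreasing with values in $[-\overline b,0]$. With $R_j$ extended by zero to negative times,
\begin{equation}\label{eq:avg}
W_j(t)=\int_0^\infty h^{-1}e^{-s/h}R_j(t-s)\,\mathrm ds.
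\end{equation}
Hence $W_j$ is nonincreasing and $R_j\le W_j\le0$. In particular, $\|\nu\|\le\overline b/h$ and $\int_0^{t^*}\|\nu\|\le n\overline b$. By \eqref{eq:mismatch}, on $[0,t^*]$,
\begin{equation}\label{eq:lin}
\|v(t)-v^0-W(t)\|\le C_1\delta,\qquad\Big\|p(t)-p^0-v^0t-\int_0^tW\Big\|\le K\delta^2.
\end{equation}
Therefore $|z_j(s)-p_j^0-v_j^0s|\le\hat\delta$. Since also $p_j^0\le\overline p_j$,
\begin{equation}\label{eq:Uj}
U_j(s)\coloneqq\frac{\overline z_j(s)-p_j^0-v_j^0s}{2\hat\delta}\in[0,1],\qquad p_j^0+2\hat\delta\,U_j(0)\le\overline p_j.
\end{equation}
The quotient in \eqref{eq:est} equals $v_j^0-2\hat\delta(1+U_j(s)-U_j(s'))/(s'-s)$, which is at most $v_j^0\le\overline v_j$. The saturation can thus only raise the supremum, and the error $\tilde v_j\coloneqq v_j^0-\hat v_j$ satisfies
\begin{equation}\label{eq:err}
0\le\tilde v_j\le d_j,\qquad(s'-s)\,\tilde v_j(s'+h)\le2\hat\delta\big(1+U_j(s)-U_j(s')\big)
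\end{equation}
for $0\le s<s'\le t^*-h$.

\emph{Step 2: safety while braking.} Since $R_j\le W_j\le0$ and $v_j^0+R_j=\tilde v_j-\beta_j$,
\[
-b_j^-+K\delta\le v_j^0+W_j\le b_j^+-K\delta.
\]
As $K>C_1$, \eqref{eq:lin} gives $v\in\mathcal V$ on $[0,t^*]$.

Next, apply Lemma \ref{lem:upper} to $U_j$ and $\tilde v_j(\cdot+h)/\beta_j$, with time measured in units of $2\hat\delta/\beta_j$. Its hypothesis is \eqref{eq:err}. Bounding the integrand by $\overline b$ on $[0,h]$ gives
\[
\int_0^t(\tilde v_j-\beta_j)\,\mathrm ds\le\overline bh+2\hat\delta\big(U_j(0)+\Omega(d_j/\beta_j)\big),\qquad0\le t\le t^*.
\]
By \eqref{eq:brake}, $\int_0^t(v_j^0+W_j)=\int_0^t(\tilde v_j-\beta_j)-hW_j(t)$. Together with \eqref{eq:lin}, \eqref{eq:Uj}, and the Lipschitz property of $\Omega$, this yields
\[
p_j(t)\le\overline p_j+2\hat\delta\,\Omega(d_j/\beta_j)+2\overline bh+K\delta^2=\overline p_j+2\delta\,\Omega(r_j^+)+O(\delta^2+h).
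\]
For $C$ large enough, \eqref{eq:mcond} gives $p_j(t)<a_j^+$. Since $y_j(0)\ge0$, also $p_j(t)\ge-(1+\overline bL)\delta>-a_j^-$ for small $\delta_0$. Hence $x(t^*)\in\mathcal S$ and $t^*=t_1$.

\emph{Step 3: the state at the switch.} Taking $s=0$ in \eqref{eq:err} gives $\tilde v_j(t)\le4\hat\delta/(t-h)\le16/(L-2)$ on $[t_1/2,t_1]$. In \eqref{eq:avg} with $t=t_1$, the times before $t_1/2$ have total weight at most $e^{-L/2}$, and $0\le v_j^0+R_j+\beta_j\le\overline b$ at those times. By \eqref{eq:L}, $0\le v_j^0+W_j(t_1)+\beta_j\le\rho/2$. For small $\delta_0$, \eqref{eq:lin} then gives
\begin{equation}\label{eq:switch}
\|v(t_1)+b^-\|\le\rho.
\end{equation}

\emph{Step 4: regulation.} Let $\tilde\chi\coloneqq v-\chi-p/\mu$ and $\zeta\coloneqq v+\lambda p$. Then $\check v=v-\tilde\chi+\eta/\mu$, where $\|\eta/\mu\|\le\mu$, and \eqref{eq:switch} gives $\|\tilde\chi(t_1)\|\le\rho+\mu$. Consider any interval starting at $t_1$ on which $x\in\overline{\mathcal S}$ and $\|\tilde\chi\|\le3\rho$. There, $\nu=O(1/\mu)$, so $\dot v-\nu=O(1)$ by \eqref{eq:mismatch}. Substituting \eqref{eq:reg},
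\begin{equation}\label{eq:cascade}
\mu\dot{\tilde\chi}=-\tilde\chi+O(\mu),\qquad\mu\dot v=-\zeta+\tilde\chi+O(\mu),\qquad\mu\dot\zeta=-\zeta+\tilde\chi+O(\mu).
\end{equation}
For small $\delta_0$, the first equation gives $\|\tilde\chi\|\le2\rho$, and the terms $\tilde\chi+O(\mu)$ in the other two have norm at most $3\rho$.

Since $|\lambda p_j|+3\rho\le b_*/2+3b_*/16<b_*$, the second equation shows that $\dot v_j$ points strictly inward near both velocity limits. Thus $v$ does not reach $\partial\mathcal V$.

The third equation and $\dot p=-\lambda p+\zeta$ give
\[
\big|\dot p_j+\lambda p_j-e^{-(t-t_1)/\mu}\zeta_j(t_1)\big|\le3\rho.
\]
By \eqref{eq:switch}, $\zeta_j(t_1)\le-b_*+\rho+b_*/2<0$. Hence $\dot p_j\le-\lambda p_j+3\rho$, which is negative near $p_j=a_j^+$. In the other direction, integration gives
\[
p_j(t)\ge-(1+\overline bL)\delta-\mu|\zeta_j(t_1)|-3\rho/\lambda=-3a_*/8-O(\mu)>-a_j^-.
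\]
Thus $p$ does not reach $\partial\mathcal P$.

Neither of the conditions that define the interval can therefore become active, and the solution stays in $\mathcal S$ for all time. By \eqref{eq:cascade} and $\dot p=-\lambda p+\zeta$, the quantities $\tilde\chi$, $\zeta$, $p$, and $v$ are, in turn, ultimately $O(\mu)$. Finally, $\nu=O(1/h)$ in both phases, which bounds $u$.
\end{proof}

With $h=\delta^2$, the two theorems show that, among boxes that satisfy \eqref{eq:vcond} and have position intervals of length at least $2\delta$, the least margins are
\begin{equation}\label{eq:law}
m_j^\pm=2\delta\,\Omega(r_j^\pm)+O(\delta^2),
\end{equation}
and that they are attained at all $2n$ position faces simultaneously. Theorem \ref{thm:nec} allows the controller to know $f$ exactly, whereas Theorem \ref{thm:suf} uses only $\overline f$. Learning the drift thus cannot improve the leading term.

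The order $\delta$ in \eqref{eq:vcond} cannot be reduced in general. Take $n=1$, $f(x)=cv$ with $c>0$, $g=1$, $d>0$, and $\overline p-\underline p\ge2\delta$. The difference $(\Delta p,\Delta v)$ of two trajectories with the same input does not depend on that input, and $\Delta v-c\Delta p$ is constant. Start from $\Delta p=-2\delta$ and $\Delta v=d$. The midpoint of the two positions is an admissible measurement for both until $\Delta p=2\delta$, at which time $\Delta v=d+4c\delta$. Safety therefore requires $d<b^-+b^+-4c\delta$.

\section{Examples}\label{sec:ex}
The values below follow from \eqref{eq:law} and omit the $O(\delta^2)$ terms. Unless stated otherwise, the initial velocity intervals are the largest allowed by \eqref{eq:vcond}.

\subsection{Two-state system}
The first example of \cite{Mahmud} has $g(p)=\cos(2p)+2$, $p\in(-7,5)$, and $v\in(-5,7)$. Here $d=12-O(\delta)$. The least margins are $2\delta\ln(12/5)\approx1.751\,\delta$ at $p=5$ and $2\delta\ln(12/7)\approx1.078\,\delta$ at $p=-7$.

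Both ratios are below $e$. If the velocity limits are instead chosen so that $(b^-+b^+)/b^-=3e$, then $\xi=1$ in \eqref{eq:branches} gives the upper margin $8\delta\ln2\approx5.545\,\delta$. The logarithmic formula would give $4.197\,\delta$, and for small $\delta$ no controller is safe with that margin.

\subsection{Two-link manipulator}
In the second example of \cite{Mahmud}, $g$ is the inverse of the inertia matrix and $|v_j|<2$. The least margin at each joint limit is $2\delta\ln2\approx1.386\,\delta$. The same leading term applies to every system that satisfies Assumption \ref{ass} and has symmetric velocity limits, regardless of its inertia, its friction, and the size of those limits. If each initial joint velocity is known to within half of its admissible range, then $r_j^\pm\le1$ and a margin of order $\delta^2$ suffices.

\section{Conclusion}
For fully actuated second-order systems with box constraints and position-dependent control effectiveness, the position margin that output feedback requires is determined up to second order in the noise amplitude. The leading term depends on a single ratio of velocities. Up to the ratio $e$, a constant sensor bias is a worst-case noise. Beyond it, the extremal noise constructed here varies in time and is described by a delay equation.

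As in \cite{Mahmud}, the input is unconstrained, and the bound on it in Theorem \ref{thm:suf} grows as $\delta\to0$. Under input limits Theorem \ref{thm:nec} remains valid, but it need not be sharp. Nonsquare or velocity-dependent control effectiveness is not treated, since the proof of Lemma \ref{lem:super} does not cover those cases. The sharp constant in the velocity clearance \eqref{eq:vcond} is also left open.

\appendices
\section{Proof of Lemma \ref{lem:omega}}\label{app:omega}
The subscript $\kappa$ is omitted in the appendices when it is clear from the context.
\begin{proof}
1) On $[0,\kappa)$, $D(\theta)=e^\theta$. On $[\kappa,\infty)$, $D$ is continuous, $D(\theta)=\int_{\theta-\kappa}^\theta D$, and $D(\kappa)=e^\kappa-1>1$. At a first point $\theta>\kappa$ with $D(\theta)=1$, the integral would exceed $\kappa\ge1$, which is a contradiction. Hence $D\ge1$, and each $\Theta_\kappa$ is well defined, increasing, and $1$-Lipschitz.

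By \eqref{eq:series}, $N_\kappa(\theta)$ is jointly continuous for $\theta\ge0$ and $\kappa\ge1$, so $\Theta_\kappa(r)$ is continuous in $\kappa$. The objective in \eqref{eq:Omega} is at least $\kappa-1$, so its minimum is attained. Monotonicity and the Lipschitz bound pass to the minimum, which is zero at $r=1$.

2) Since $N'=N-N(\cdot-\kappa)$, one has $N(\theta)\le e^\theta$ for $\theta\ge0$, with equality exactly when $\theta\le\kappa$. The objective in \eqref{eq:Omega} is therefore at least $\ln r$, with equality exactly when $\kappa=1$ and $\ln r\le1$.

3) Let $\Lambda\coloneqq\ln r$ and $\phi(\theta)\coloneqq N(\theta-\kappa)/N(\theta)$ for $\theta\ge0$. Then $(\ln N)'=1-\phi$ and $\phi=0$ on $[0,\kappa)$. Consequently,
\begin{equation}\label{eq:phi}
\Theta_\kappa(r)=\Lambda+\int_0^{\Theta_\kappa(r)}\phi,\qquad\phi(\theta)=\exp\Big(-\kappa+\int_{\theta-\kappa}^\theta\phi\Big)\quad\text{for }\theta\ge\kappa.
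\end{equation}
Fix $\epsilon\in(0,1)$, and take $\kappa=\ln\Lambda$ and $\overline\phi=(1+\epsilon)/\Lambda$. For large $\Lambda$, $\exp(-\kappa+\kappa\overline\phi)<\overline\phi$. Since $\phi(\kappa)=1/\Lambda$ and $\phi$ is continuous on $[\kappa,\infty)$, \eqref{eq:phi} shows that $\phi$ never reaches $\overline\phi$. Hence $\Theta_\kappa(r)\le\Lambda/(1-\overline\phi)$, and $\Omega(r)\le\Lambda+\ln\Lambda+\epsilon+o(1)$.

In particular, for large $\Lambda$, a minimizing $\kappa$ satisfies $\kappa\le\ln\Lambda+2$. Let $\Lambda_1\coloneqq\Lambda-\ln\Lambda-2$. Since $\phi\ge e^{-\kappa}$ on $[\kappa,\infty)$ and $\Theta_\kappa(r)\ge\Lambda$, \eqref{eq:phi} gives
\[
\Omega(r)\ge\Lambda+\kappa-1+e^{-\kappa}\Lambda_1\ge\Lambda+\ln\Lambda_1=\Lambda+\ln\Lambda+o(1).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}
\begin{proof}
The claim is trivial for $r\le1$. Otherwise, let $\kappa$ attain \eqref{eq:Omega}, and set $\Theta\coloneqq\Theta_\kappa(r)$, $t_0\coloneqq T/r$, and $\tau\coloneqq t_0N$. The function $\tau$ maps $[0,\Theta]$ increasingly onto $[t_0,T]$ and vanishes at negative arguments. On $[0,\Theta]$ it satisfies $\tau'(\theta)=\tau(\theta)-\tau(\theta-\kappa)$ almost everywhere. Applying \eqref{eq:pair} with $t=\tau(\theta)$ and $s=\tau(\theta-\kappa)$ gives
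\begin{align}
\int_{t_0}^Tw\,\mathrm dt&=\int_0^\Theta w(\tau(\theta))\big(\tau(\theta)-\tau(\theta-\kappa)\big)\,\mathrm d\theta\nonumber\\
&\le\int_0^\Theta\big(1+U(\tau(\theta-\kappa))-U(\tau(\theta))\big)\,\mathrm d\theta\nonumber\\
&=\Theta+\kappa U(0)-\int_{\Theta-\kappa}^\Theta U(\tau(\theta))\,\mathrm d\theta.\label{eq:tele}
\end{align}
Also, $\int_0^{t_0}w\le rt_0=T$. Since $0\le U\le1$ and $\kappa\ge1$,
\[
\int_0^T(w-1)\,\mathrm dt\le\Theta+\kappa U(0)\le U(0)+\Theta+\kappa-1=U(0)+\Omega(r).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\begin{proof}
If $r\le e$, take $T=1$, $U=0$, $w(t)=\min\{r,1/t\}$ with $w(0)=r$, and $q_t(s)=-w(t)s$. Then \eqref{eq:tube} holds and $\int_0^1(w-1)=\ln r=\Omega(r)$.

Let $r>e$, let $\kappa$ attain \eqref{eq:Omega}, and write $\Theta=\Theta_\kappa(r)$ and $\Lambda=\ln r>1$.

\emph{Step 1: $\Theta>\kappa$.} Otherwise $\kappa\ge\Theta=\Lambda$, so $\Omega(r)\ge2\Lambda-1$. For small $\epsilon>0$, however, \eqref{eq:series} and $r>2$ give $N_{\Lambda-\epsilon}(\Lambda+\epsilon)=re^\epsilon-2\epsilon e^{2\epsilon}>r$. The objective in \eqref{eq:Omega} at $\Lambda-\epsilon$ is then less than $2\Lambda-1$, a contradiction.

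\emph{Step 2: construction.} Set
\[
t_0\coloneqq1/D(\Theta),\qquad T\coloneqq rt_0\le r,\qquad\tau(\theta)\coloneqq t_0N(\theta),\qquad\omega(\theta)\coloneqq N(\Theta-\theta).
\]
Almost everywhere on $[0,\Theta]$,
\begin{equation}\label{eq:adj}
\tau'(\theta)=\tau(\theta)-\tau(\theta-\kappa),\qquad\omega'(\theta)=-\omega(\theta)+\omega(\theta+\kappa).
\end{equation}
Define $w$ and $\sigma$ on $[t_0,T]$ by $w(\tau(\theta))=\omega(\theta)$ and $\sigma(\tau(\theta))=\omega(\theta+\kappa)$ for $\theta\in[0,\Theta]$. On $[0,t_0]$, let $w=r$ and $\sigma=\omega(\kappa)$. Let $U(t)\coloneqq\int_t^T\sigma$.

The function $w$ decreases continuously from $r$ to $1$. Since $\sigma$ is nonnegative and nonincreasing, $U$ is convex, nonnegative, and nonincreasing. It vanishes on $[\tau(\Theta-\kappa),T]$.

\emph{Step 3: the value of $U(0)$.} This step shows that
\begin{equation}\label{eq:kkt}
U(0)\le1,\qquad(\kappa-1)(1-U(0))=0.
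\end{equation}
Let $H(\xi)\coloneqq N(\xi)+\int_0^\infty N(\xi-\theta)D(\theta)\,\mathrm d\theta$, which vanishes for $\xi<0$. By construction,
\[
U(0)=t_0\omega(\kappa)+t_0\int_0^\Theta\omega(\theta+\kappa)D(\theta)\,\mathrm d\theta=\frac{H(\Theta-\kappa)}{D(\Theta)}.
\]
By \eqref{eq:N}, for $\xi\ge0$,
\[
H(\xi)-\int_{\xi-\kappa}^\xi H=1+\int_0^\xi D=N(\xi).
\]
By \eqref{eq:series}, $N_\kappa(\theta)$ is locally Lipschitz in $\kappa$, uniformly for bounded $\theta$, and it is continuously differentiable in $(\theta,\kappa)$ on $\{\theta>\kappa\}$. The derivative $Z(\theta)\coloneqq\partial_\kappa N_\kappa(\theta)$ vanishes for $\theta<\kappa$. For $\theta>\kappa$, differentiating \eqref{eq:N} gives
\[
Z(\theta)-\int_{\theta-\kappa}^\theta Z=N(\theta-\kappa).
\]
Thus $Z$ and $H(\cdot-\kappa)$ solve the same linear Volterra equation, and by Gr\"onwall's inequality they agree for $\theta>\kappa$. The implicit function theorem now yields
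\[
\frac{\mathrm d}{\mathrm d\kappa}\big(\Theta_\kappa(r)+\kappa-1\big)=1-\frac{Z(\Theta)}{D(\Theta)}=1-U(0).
\]
At a minimizer over $\kappa\ge1$, this derivative is nonnegative, and it is zero if $\kappa>1$. This proves \eqref{eq:kkt}, and hence $0\le U\le1$.

\emph{Step 4: the affine functions.} For $\theta\in[0,\Theta]$, let
\[
q_{\tau(\theta)}(s)\coloneqq U(\tau(\theta-\kappa))-\omega(\theta)\big(s-\tau(\theta-\kappa)\big),
\]
and let $q_t\coloneqq q_{t_0}$ for $t<t_0$. Each $q_t$ has slope $-w(t)$.

If $\theta\ge\kappa$, then $\omega(\theta)=\sigma(\tau(\theta-\kappa))$. If $\theta<\kappa$, then $\tau(\theta-\kappa)=0$ and $\omega(\theta)\ge\sigma(0)$. In both cases $q_{\tau(\theta)}$ is a supporting line of the convex function $U$ on $[0,T]$, so $q_t\le U$.

The gap at the right endpoint $s=\tau(\theta)$ is
\[
E(\theta)\coloneqq U(\tau(\theta))-U(\tau(\theta-\kappa))+\omega(\theta)\big(\tau(\theta)-\tau(\theta-\kappa)\big).
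\]
At $\theta=0$, $E(0)=t_0(\omega(0)-\omega(\kappa))=t_0D(\Theta)=1$. At $\theta=\kappa$, the point $\tau(\theta-\kappa)$ jumps from $0$ to $t_0$, but $E$ does not jump, because $U(0)-U(t_0)=t_0\omega(\kappa)$. On either side of $\kappa$, $E$ is absolutely continuous, and by \eqref{eq:adj}, almost everywhere,
\begin{align*}
E'(\theta)&=-\omega(\theta+\kappa)\tau'(\theta)+\omega(\theta)\tau'(\theta-\kappa)+\omega'(\theta)\tau'(\theta)+\omega(\theta)\big(\tau'(\theta)-\tau'(\theta-\kappa)\big)\\
&=\tau'(\theta)\big(\omega'(\theta)+\omega(\theta)-\omega(\theta+\kappa)\big)=0.
\end{align*}
Hence $E\equiv1$.

At the left endpoint, $q_t(0)\ge0$, so $U(0)-q_t(0)\le1$. The convex function $U-q_{\tau(\theta)}$ is therefore at most $1$ on $[0,\tau(\theta)]$. This proves \eqref{eq:tube}.

\emph{Step 5: the integral.} Since $E\equiv1$, equality holds in \eqref{eq:tele}. The last integral there vanishes by Step 2, and $\int_0^{t_0}w=T$. Using \eqref{eq:kkt},
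\[
\int_0^T(w-1)\,\mathrm dt=\Theta+\kappa U(0)=U(0)+\Theta+\kappa-1,
\]
which is \eqref{eq:value}.
\end{proof}

To derive \eqref{eq:branches}, note that Steps 2, 4, and 5 use only $\Theta>\kappa\ge1$ and \eqref{eq:kkt}, and that \eqref{eq:tube} implies \eqref{eq:pair}. By Lemma \ref{lem:upper}, any $\kappa$ that meets these conditions is a global minimizer in \eqref{eq:Omega}. For $\Theta=\kappa+\xi$ with $0<\xi\le\kappa$, one has
\[
r=(e^\kappa-\xi)e^\xi,\qquad H(\xi)=(1+\xi)e^\xi,\qquad U(0)=\frac{1+\xi}{e^\kappa-1-\xi}.
\]
Thus \eqref{eq:kkt} holds with $\kappa=1$ when $\xi\le e/2-1$, and with $e^\kappa=2+2\xi$ when $\xi\ge e/2-1$. These two choices give the two lines of \eqref{eq:branches}.

\section{Proof of Lemma \ref{lem:super}}\label{app:super}
\begin{proof}
The matrix $M\coloneqq g^{-1}$ is Lipschitz on $\overline{\mathcal P}$. Along a trajectory in $\overline{\mathcal S}$, almost everywhere,
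\[
\frac{\mathrm d}{\mathrm dt}\big(M(p)v\big)=u+M(p)f(x)+\Big(\frac{\mathrm d}{\mathrm dt}M(p)\Big)v.
\]
The last two terms are bounded independently of $u$, because $\dot p=v$ is bounded. The input cancels in the difference $M(p^*)v^*-M(p)v$, which therefore changes by $O(t)$ on $[0,t]$.

Each of $M(p(t))$, $M(p^*(t))$, and $M(p^*(0))$ differs from $M(p(0))$ by $O(t+\|p^*(0)-p(0)\|)$. Since the velocities are bounded,
\[
M(p(0))\big((v^*-v)(t)-(v^*-v)(0)\big)=O\big(t+\|p^*(0)-p(0)\|\big).
\]
Multiplying by the bounded matrix $g(p(0))$ completes the proof.
\end{proof}
\end{document}
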